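# Betting under Background Risk: Prize Tiers and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one Rank-Dependent Utility (RDU) agent with inverse S-shaped probability weighting trades with expected-utility agents who share her beliefs, the efficient bet consists of an atom and a continuum of prizes. We ask what becomes of this bet when she also carries an independent risk that cannot be traded. We assume analytic utilities with absolute risk aversion bounded away from zero and infinity, and noise from a class of smooth log-concave laws that includes the normal and the logistic. However small the background risk, every Pareto optimum then pays only isolated prizes. Under a regularity condition on the weighting function, we determine the effect of a small risk of scale $\sigma$ on welfare-maximizing bets. All prizes below a threshold of order $\sqrt\sigma$ disappear, and the probability of winning nothing rises by an amount of the same order. Both constants are explicit. A large normal risk eliminates betting under Hurwicz weighting, whereas no normal risk does so under inverse S-shaped Prelec weighting.

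*Key Words and Phrases:* Risk Sharing, Betting, Pareto Optimality, Rank-Dependent Utility, Background Risk, Lottery Design.

*JEL Classification:* D51, D61, D81.

## 1. Introduction

A theory of betting should explain why people bet, and also what form their bets take. Risk-averse Expected-Utility (EU) maximizers with common beliefs do not bet at a Pareto optimum (Billot et al., 2000; Rigotti et al., 2008). Probability weighting, as in the RDU model of Quiggin (1982), overturns this conclusion. Beißner, Boonen, and Ghossoub (2024) show this for two agents. Beißner, Boonen, and Ghossoub (2026), henceforth BBG, show that one RDU agent can make an entire EU economy bet, and they find the bet in closed form. Under inverse S-shaped weighting, she receives her lowest payoff with a probability $p^*$ that depends only on her weighting function. Otherwise she wins a prize drawn from a density that begins at zero. Actual lotteries look different: they have a minimum prize and separate prize tiers.

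In BBG, the bet is the only risk that the RDU agent faces. For an EU agent this premise is harmless, because independent uninsurable risk can be absorbed into the utility function. An RDU agent, however, ranks outcomes by total wealth. Background risk blurs those ranks, and the quantile method used by BBG no longer applies. In this paper, we give the RDU agent a noncontractible risk $\sigma Z$ and ask which features of the efficient bet survive. The standing assumptions are in Section 2. They require analytic utilities with risk aversion bounded above and below, and smooth log-concave noise.

We first show that the density does not survive. Under inverse S-shaped or S-shaped weighting, every Pareto optimum is supported on isolated points, however small $\sigma>0$ is (Theorem 3.3). Prize tiers therefore arise without indivisibilities or costs of complexity. They also distinguish probability weighting from heterogeneous beliefs, which produce the same bet when $\sigma=0$.

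Our main result describes the lowest tiers (Theorem 4.2). For regular inverse S-shaped weighting and fixed welfare weights, the atom of BBG persists as a single atom, and a gap opens above it. As $\sigma\downarrow0$,

$$
\text{smallest prize}\sim\sqrt{\frac{2K\sigma}{\rho A}},\qquad
\mathbb P(\text{no prize})-p^*\sim\frac{\sqrt{2\rho AK\sigma}}{\pi'(p^*)}.
$$

Here $\pi$ is the decision-weight density, $\rho=\pi(p^*)$, $A$ is a sum of Arrow–Pratt indices, and $K>0$ is an explicit integral. Both effects are of larger order than the risk that causes them. Their product is asymptotically independent of all utility functions.

We then consider normal risks of any size (Theorem 4.3). The growth of the decision weights on rare gains governs whether the number of prizes is finite. Enough background risk stops all betting under the Hurwicz weighting of Bleichrodt et al. (2023). Under the inverse S-shaped functions of Prelec (1998), every optimum has infinitely many prizes, whatever the value of $\sigma$.

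Quiggin (1991) uses RDU to explain why lotteries offer several prizes. Lauzier et al. (2026) obtain efficient jackpot allocations among RDU agents under small-stake conditions. Neither explanation rests on background risk. Work on background risk outside EU has mainly studied attitudes toward given gambles (Quiggin, 2003; Barberis et al., 2006; Safra and Segal, 2008; Mu et al., 2024), while here the gamble is endogenous.

Two of our tools are borrowed. One is the local utility function of Machina (1982). The other is the inference from analyticity to discreteness, which Smith (1971) developed for Gaussian channels and Jung et al. (2019) use for rational inattention. To our knowledge, their combination in risk sharing is new, as is the square-root law, which needs a separate argument.

Section 2 describes the economy, and Section 3 establishes discreteness. Section 4 studies small and large background risks. Section 5 returns to the nudge proposed by BBG, and Section 6 concludes. Proofs are collected in the Appendices.

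## 2. The Economy

### 2.1. Preferences

There are $n\ge2$ agents. Contracts are written on a nonatomic probability space, on whose probabilities everyone agrees. Agent 1 also receives $\sigma Z$, where $\sigma>0$ and $Z$ is independent of every contractible event. Agents $i\ge2$ evaluate a payoff $X$ by $U_i(X)=E\,u_i(X)$. Agent 1 has a utility function $u_1$ and a probability weighting function $T$. Write

$$
\tilde T(s)=1-T(1-s),\qquad \pi(s)=\tilde T'(s)=T'(1-s).
$$

**Assumption 2.1.** Each $u_i$ is real analytic on $\mathbb R$, with $u_i'>0$ and $0<a_i\le A_i:=-u_i''/u_i'\le b_i<\infty$.

Exponential (CARA) utilities and their finite positive combinations qualify. Each $u_i$ is bounded above, and we normalize $\sup u_i=0$. The EU agents may carry independent normal background risks of their own, since their indirect utilities again satisfy Assumption 2.1.

**Assumption 2.2.** $T$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $T(0)=0$ and $T(1)=1$. For some $C>0$ and $\varepsilon\in(0,1]$,

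$$
0<\pi(s)\le C s^{\varepsilon-1}(1-s)^{-1},\qquad s\in(0,1).
$$

This covers the Prelec functions, the Tversky and Kahneman (1992) functions with parameter in $[1/2,1)$, and the Hurwicz functions with perceived ambiguity below one.

**Assumption 2.3.** $Z$ has distribution function $\Phi$ and density $\varphi=e^{-g}$. The function $g''$ is positive on $\mathbb R$ and extends to a bounded holomorphic function on a horizontal strip around $\mathbb R$. Moreover,

$$
\int_{-\infty}^0u_1'(y)\,\Phi(y/\sigma)^{\varepsilon/2}\,dy<\infty. \tag{2.1}
$$

The normal and logistic laws satisfy the condition on $g$. Condition (2.1) keeps utilities finite. It holds for all small $\sigma$, and for every $\sigma$ when $Z$ is normal. The three assumptions are maintained throughout.

Let $\Phi_x(y)=\Phi((y-x)/\sigma)$. If agent 1's contractual payoff $X$ has law $\mu$, her total wealth has distribution function $F=\int\Phi_x\,\mu(dx)$. Her rank-dependent utility is

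$$
U_1(X)=\int u_1\,d(\tilde T\circ F)=-\int u_1'(y)\,\tilde T(F(y))\,dy .
$$

### 2.2. Allocations

The contractible aggregate endowment is a constant $\mathtt w$. An *allocation* is a vector $\mathbf X=(X_1,\dots,X_n)$ of contractible payoffs that sum to $\mathtt w$ and have finite utilities. Payoffs may be unbounded, as the Prelec solution of BBG is. A *no-betting* allocation is a deterministic one.

**Definition 2.4.** An allocation is *Pareto optimal* (PO) if no allocation makes one agent better off and none worse off. For $\lambda\in\mathbb R^{n-1}_{++}$, it is *$\lambda$-optimal* if it maximizes $U_1+\sum_{i\ge2}\lambda_iU_i$.

Every $\lambda$-optimal allocation is PO. With CARA utilities, certainty equivalents are cash additive, so the PO allocations are those that maximize their sum. In that case every PO allocation is $\lambda$-optimal up to deterministic side payments, for any fixed $\lambda$.

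## 3. Betting and Efficiency

### 3.1. Local Utility

As in BBG, the EU agents aggregate into

$$
u_\lambda(x)=\max\Big\{\sum_{i\ge2}\lambda_iu_i(x_i):\sum_{i\ge2}x_i=x\Big\}.
$$

The function $u_\lambda'$ is the inverse of $t\mapsto\sum_{i\ge2}(u_i')^{-1}(t/\lambda_i)$. Hence $u_\lambda$ is analytic, and its absolute risk aversion $A_\lambda$ lies between

$$
a_0=\Big(\sum_{i\ge2}a_i^{-1}\Big)^{-1}\quad\text{and}\quad b_0=\Big(\sum_{i\ge2}b_i^{-1}\Big)^{-1}.
$$

The marginal cost of paying agent 1 the amount $x$ is $v(x)=u_\lambda'(\mathtt w-x)$. It increases from $0$ to $\infty$.

**Lemma 3.1.** *A $\lambda$-optimal allocation exists for every $\lambda\in\mathbb R_{++}^{n-1}$.*

The welfare function need not be concave. The next result nevertheless gives a necessary condition at every Pareto optimum.

**Lemma 3.2.** *Let $\mathbf X$ be PO, let $\mu$ be the law of $X_1$, and put*

$$
h(y)=u_1'(y)\,\pi(F(y)),\qquad M(x)=E\,h(x+\sigma Z).
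$$

*Then $M$ is finite and real analytic. There is $\lambda\in\mathbb R^{n-1}_{++}$ such that $(X_2,\dots,X_n)$ attains $u_\lambda(\mathtt w-X_1)$ almost surely, and every point of $\operatorname{supp}\mu$ is a global maximizer of*

$$
\Psi(x)=\int_0^x\big(M(t)-v(t)\big)\,dt .
$$

*If $\mathbf X$ is $\lambda$-optimal, the conclusion holds for that $\lambda$.*

In particular, the whole allocation is a function of $X_1$.

### 3.2. Prize Tiers

**Theorem 3.3.** *Suppose that either (a) $\liminf_{p\uparrow1}T'(p)>0$, or (b) $\limsup_{p\downarrow0}T'(p)<\infty$. Then, at every PO allocation, the support of $X_1$ has finitely many points in each bounded interval. It is bounded below in case (a), and bounded above in case (b).*

Inverse S-shaped functions satisfy (a), and S-shaped functions satisfy (b). In case (a), agent 1's payoff takes finitely or countably many values $x_0<x_1<\cdots$. We call the differences $x_j-x_0$, for $j\ge1$, the *prizes*. Example 4.5 shows that discreteness can fail when neither (a) nor (b) holds.

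BBG interpret probability weighting as an endogenous disagreement. In their solution, agent 1 behaves like an EU agent whose belief has density $\delta'(\mathtt U)$, where $\delta$ is the convex envelope of $\tilde T$ and $\mathtt U$ is uniform. If that EU agent were given the risk $\sigma Z$, her payoff would solve

$$
\delta'(\mathtt U)\,Eu_1'(x+\sigma Z)=v(x).
$$

It would remain a smooth increasing function of $\delta'(\mathtt U)$, and would keep its continuous part. Theorem 3.3 thus shows that any small background risk separates the two models.

## 4. Comparative Statics of Endogenous Uncertainty

### 4.1. Small Background Risk

**Definition 4.1.** $T$ is *regular inverse S-shaped* if $\pi(1-)>1$ and, for some $\bar s\in(0,1)$, we have $\pi'<0$ on $(0,\bar s)$ and $\pi'>0$ on $(\bar s,1)$.

The Prelec functions with $\alpha\in(0,1)$ are examples. For such $T$, the function $s\pi(s)-\tilde T(s)$ starts at zero, has derivative $s\pi'(s)$, and is positive near one. Hence $\tilde T(s)/s$ decreases strictly up to a point $p^*\in(\bar s,1)$ and increases strictly afterwards. Put

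$$
\rho=\frac{\tilde T(p^*)}{p^*}=\pi(p^*),\qquad m(x)=\frac{v(x)}{u_1'(x)},\qquad x^*=m^{-1}(\rho).
$$

When $\sigma=0$, the $\lambda$-optimal law $\mu^*$ of $X_1$ has an atom of mass $p^*$ at $x^*$, and a density immediately above it (BBG, Theorem 3.7 and Proposition 4.2). Define

$$
A=A_1(x^*)+A_\lambda(\mathtt w-x^*),\qquad
K=\int_{\mathbb R}\Phi(z)\,\big[\rho-\pi(p^*\Phi(z))\big]\,dz .
$$

**Theorem 4.2.** *Let $T$ be regular inverse S-shaped, and fix $\lambda$. Then $0<K<\infty$. For each small $\sigma$, take any $\lambda$-optimal allocation. Let $x_0<x_1$ be the two lowest values of $X_1$, and let $p_\sigma=\mathbb P(X_1=x_0)$. As $\sigma\downarrow0$, the law of $X_1$ converges weakly to $\mu^*$, we have $x_0=x^*+O(\sigma)$, and*

$$
x_1-x_0\sim\sqrt{\frac{2K\sigma}{\rho A}},\qquad
p_\sigma-p^*\sim\frac{\sqrt{2\rho AK\sigma}}{\pi'(p^*)} .
$$

The event $\{X_1=x_0\}$ is the counterpart of the full-insurance event of BBG. On it, every EU agent receives her highest payoff. The theorem implies that the number of prizes tends to infinity, and that

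$$
(x_1-x_0)(p_\sigma-p^*)\sim\frac{2K\sigma}{\pi'(p^*)} .
$$

The right-hand side involves no utility function and no welfare weight. With CARA utilities, the two square-root formulas apply to all PO allocations.

The intuition is as follows. On the no-prize event, the rank of agent 1's wealth is determined by $Z$ alone. Suppose that a little probability is moved from this event to a small prize $d\gg\sigma$. Per unit of probability and of marginal utility, welfare changes by approximately

$$
\pi'(p^*)(p_\sigma-p^*)\,d-\tfrac12\rho A\,d^2-K\sigma .
$$

The first term reflects overweighting, and the second reflects risk aversion. The third arises because the payoff must pass through the ranks occupied by the blurred atom. Background risk therefore acts as a fixed cost of awarding a prize. At the optimum the parabola just touches zero, which gives both formulas.

### 4.2. Large Background Risk

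Let $Z$ be standard normal, and put $a=a_0+a_1$ and $b=b_0+b_1$. With CARA utilities, $a=b=A$. Define $\ell(z)=\ln\pi(\Phi(z))$ and

$$
L=\sup_z\ell'(z),\qquad
\theta^-=\liminf_{z\to\infty}\frac{\ell(z)}z,\qquad
\theta^+=\limsup_{z\to\infty}\frac{\ell(z)}z .
$$

**Theorem 4.3.** *Let $Z$ be standard normal, and let $\mathbf X$ be PO.*

1. *If $a\sigma>L$, then $\mathbf X$ is a no-betting allocation.*
2. *If $a\sigma>\theta^+$ and $\liminf_{p\uparrow1}T'(p)>0$, then $X_1$ takes finitely many values.*
3. *If $b\sigma<\theta^-$, then $X_1$ is unbounded above.*

For the inverse S-shaped Prelec and Tversky–Kahneman functions, $\ell$ grows quadratically, so $\theta^-=\infty$. Every optimum then has infinitely many isolated prizes, for every $\sigma$. For the Hurwicz functions, $\pi$ is positive and continuously differentiable on $[0,1]$, so $\theta^+=0$ and $L<\infty$. The number of prizes is then always finite, and it is zero for large $\sigma$.

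### 4.3. Examples

**Example 4.4.** The Hurwicz example of BBG has CARA utilities with $A=0.9$, and

$$
\pi(s)=\tfrac32(3-2s)^{-2}+\tfrac32(1+2s)^{-2}.
$$

Here $p^*\approx0.768$, $\rho\approx0.933$, and $\pi'(p^*)\approx1.544$. For standard normal $Z$, numerical evaluation gives $K\approx0.162$ and $L\approx0.53$. To leading order, the smallest prize is $0.62\sqrt\sigma$, and the no-prize probability is $0.768+0.34\sqrt\sigma$. There is no betting for $\sigma\ge0.6$.

**Example 4.5.** Take CARA utilities, standard normal $Z$, and the transform of Wang (2000), $T(p)=\Phi(\Phi^{-1}(p)+\theta)$ with $\theta>0$. Then $\ell(z)=\theta z-\theta^2/2$, and neither condition of Theorem 3.3 holds.

The term $E\,u_\lambda(\mathtt w-X_1)$ is a constant multiple of $E\,u_\lambda(\mathtt w-X_1-\sigma Z)$. The problem is therefore that of BBG for total wealth, restricted to laws with a normal factor of variance $\sigma^2$. The unrestricted solution is normal with variance $\theta^2/A^2$.

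If $A\sigma<\theta$, this solution is attainable, and a normal $X_1$ with variance $\theta^2/A^2-\sigma^2$ is optimal. If $A\sigma>\theta$, there is no betting, by Theorem 4.3. The thresholds in parts 1 and 3 of that theorem are thus sharp.

## 5. Nudging the RDU Agent

BBG model education as replacing $T$ by $T_f(p)=(1-f)T(p)+fp$. For $f<1$, the ratio $\tilde T_f(s)/s$ has the same minimizer $p^*$ as $\tilde T(s)/s$. Without background risk, a partial nudge therefore shrinks the prizes but leaves the probability of the full-insurance event unchanged. The increase in this probability that is described in Section 5 of BBG does occur once background risk is present.

**Corollary 5.1.** *Let utilities be CARA, let $T$ be regular inverse S-shaped, and fix $f\in[0,1)$. Put $r_f=\rho+f/(1-f)$, and compute $p^*,\rho,K,\pi$ from $T$. At the PO allocations under $T_f$, as $\sigma\downarrow0$,*

$$
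x_1-x_0\sim\sqrt{\frac{2K\sigma}{r_fA}},\qquad
p_\sigma-p^*\sim\frac{\sqrt{2r_fAK\sigma}}{\pi'(p^*)} .
$$

Since $r_f$ increases with $f$, the stronger of two nudges gives the higher no-prize probability for all small $\sigma>0$.

## 6. Conclusion

Under our assumptions, an arbitrarily small uninsurable risk turns the efficient bet of an inverse S-shaped RDU agent into a lottery with isolated prize tiers. For regular weighting, the smallest prize and the change in the no-prize probability both follow a square-root law.

We have not treated several RDU agents, background risk correlated with contractible events, or noise with a nonsmooth density. Nor have we found the rate at which the number of prizes grows as $\sigma\downarrow0$. The corresponding question for Gaussian channels is studied by Abbott and Machta (2019) and Fan et al. (2026).

## Appendix A. Proofs for Section 3

The letters $C$ and $c$ denote positive constants that may change from line to line.

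We first record some properties of the noise. By strict log-concavity, both tails decay at least exponentially, and $\varphi(z-t)/\varphi(z)$ is strictly increasing in $z$ for $t>0$. Since $g''\le C$, we have $|g'(z)|\le C(1+|z|)$ and $(g')^2\le2C(g-\min g)$. Hence $g(z+t)=g(z)+O(1+|g(z)|^{1/2})$ for bounded $t$. Also, $\min_{[z-1,z]}\varphi\le\Phi(z)\le C\varphi(z)$ when $z$ is bounded above. It follows that, for all $\eta,R>0$,

$$
\varphi(z+t)+|\varphi'(z+t)|+\Phi(z+t)\le C\,\Phi(z)^{1-\eta},\qquad z\le0,\ |t|\le R. \tag{A.1}
$$

Finally, Taylor's formula for $g$ gives $|\varphi(z+i\tau)|\le C\varphi(z)$ on the strip of Assumption 2.3.

**Proof of Lemma 3.1.** It suffices to maximize

$$
W_\sigma(\mu)=-\int u_1'\,\tilde T(F)\,dy+\int u_\lambda(\mathtt w-x)\,\mu(dx)
$$

over probability laws $\mu$. Both terms are nonpositive and weakly upper semicontinuous, by Fatou's lemma. Since $\tilde T(s)\le Cs^\varepsilon$, condition (2.1) makes $W_\sigma$ finite at the point mass at zero. If $W_\sigma(\mu)\ge-C$, then

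$$
\mu([R,\infty))\,|u_\lambda(\mathtt w-R)|\le C,\qquad
\tilde T\big(\Phi(0)\,\mu((-\infty,-R])\big)\,|u_1(-R)|\le C. \tag{A.2}
$$

Maximizing sequences are therefore tight, and a maximizer exists. ∎

**Proof of Lemma 3.2.** *Directional derivatives.* Mix the joint law of $\mathbf X$, with weight $t\le1/2$, with a finitely supported law on deterministic allocations. By nonatomicity, the mixture is the law of an allocation. Agent 1's wealth then has distribution function $F_t=F+t(G-F)$, where $G$ is a finite average of functions $\Phi_x$. The change in $U_1$, divided by $t$, equals

$$
\int u_1'\,(F-G)\,\Big(\frac1t\int_0^t\pi(F_\tau)\,d\tau\Big)\,dy .
$$

Consider the points where $G>F$. For $y\ge0$, the inequality $1-F_\tau\ge(1-F)/2$ and Assumption 2.2 bound the absolute value of the integrand by $Cu_1'(y)$. For $y\le0$, the bound is $Cu_1'GF^{\varepsilon-1}$. There is $R$ with $G(y)\le\Phi(y/\sigma+R)$ and $F(y)\ge c\,\Phi(y/\sigma-R)$, so (A.1) gives

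$$
u_1'GF^{\varepsilon-1}\le Cu_1'(y)\,\Phi(y/\sigma)^{\varepsilon/2}.
$$

The negative part of the integrand is thus dominated by an integrable function. By Fatou's lemma, the lower right derivative of $U_1$ at $t=0$ is at least the corresponding finite average of

$$
H(x)=\int h\,(F-\Phi_x)\,dy\in(-\infty,\infty].
$$

*Welfare weights.* Choose a deterministic allocation $\mathbf x'$ with $u_i(x_i')>U_i(X_i)$ for all $i\ge2$. Suppose that $H(x)=\infty$ for some $x$. Put a small weight on a deterministic allocation with first coordinate $x$, and the remaining weight on $\mathbf x'$. A small move toward this law benefits every agent, contrary to Pareto optimality. Hence $H$ is finite.

For the same reason, the convex hull of the vectors

$$
\big(H(x_1),\,u_2(x_2)-U_2(X_2),\dots,u_n(x_n)-U_n(X_n)\big),\qquad\textstyle\sum_ix_i=\mathtt w,
$$

misses the open positive orthant. Separation gives nonnegative weights, not all zero, with

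$$
\lambda_1H(x_1)+\sum_{i\ge2}\lambda_i\big(u_i(x_i)-U_i(X_i)\big)\le0\quad\text{whenever }\textstyle\sum_ix_i=\mathtt w. \tag{A.3}
$$

Evaluating at $\mathbf x'$ shows that $\lambda_1>0$, so we set $\lambda_1=1$. For a $\lambda$-optimal allocation, (A.3) holds with the given weights, by mixing with a point mass.

The bounds above give $\int_{-\infty}^0h\Phi_x<\infty$ and $\int_0^\infty h(1-F)<\infty$. As $H(x)$ is finite, it follows that $\int hF(1-F)<\infty$. Moreover, $\int|F-\Phi_x|\,\mu(dx)\le2F(1-F)$. Fubini's theorem therefore yields $\int H\,d\mu=0$, and so (A.3) holds with equality at $\mathbf X$, almost surely.

Since $H$ is strictly increasing, no $\lambda_i$ can vanish. Otherwise, a transfer from agent $i$ to agent 1 would violate (A.3). Consequently, the EU agents attain $u_\lambda(\mathtt w-X_1)$, and $X_1$ almost surely maximizes $H(x)+u_\lambda(\mathtt w-x)$. By Tonelli's theorem, $H(x)-H(0)=\int_0^xM$. The maximized function is thus $\Psi$ up to a constant, and continuity extends the conclusion to all of $\operatorname{supp}\mu$.

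*Analyticity.* The function $M$ is finite almost everywhere. Take $x'<x''$ at which it is finite. Positivity and unimodality of $\varphi$ give

$$
\varphi\big(\tfrac{y-x}\sigma\big)\le C\Big[\varphi\big(\tfrac{y-x'}\sigma\big)+\varphi\big(\tfrac{y-x''}\sigma\big)\Big],\qquad y\in\mathbb R,\ x\in[x',x''].
$$

Together with $|\varphi(z+i\tau)|\le C\varphi(z)$, this shows that $M(x)=\sigma^{-1}\int h(y)\varphi((y-x)/\sigma)\,dy$ is holomorphic near $(x',x'')$. The points $x'$ and $x''$ can be taken arbitrarily far out. ∎

**Proof of Theorem 3.3.** The support of $X_1$ consists of zeros of the analytic function $\Psi'=M-v$.

In case (a), $h\ge c$ on $(-\infty,0]$, so $M\ge c\,\Phi(0)$ there. Since $v(-\infty)=0$, we have $\Psi'>0$ on a left half-line.

In case (b), $h$ is bounded on $[0,\infty)$. The contribution of $y<0$ to $M(x)$ is nonincreasing for large $x$, so $M$ is bounded at $+\infty$. Since $v(\infty)=\infty$, we have $\Psi'<0$ on a right half-line.

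In both cases $\Psi'$ is not identically zero, so its zeros have no finite accumulation point. ∎

## Appendix B. Proofs for Sections 4 and 5

**Proof of Theorem 4.2.** Write $\mu_\sigma$ for the law of $X_1$. By Theorem 3.3, it has a lowest atom $x_0$. All limits are as $\sigma\downarrow0$, and constants do not depend on $\sigma$. Assumption 2.1 gives

$$
\Big|\frac{u_1'(x+\sigma z)}{u_1'(x)}-1\Big|\le b_1\sigma|z|\,e^{b_1\sigma|z|}. \tag{B.1}
$$

*Step 1: weak convergence and a tail bound.* For a law with distribution function $G$, welfare without background risk is

$$
W_0=u_\lambda(\mathtt w)-\int\big[u_1'(y)\,\tilde T(G(y))+v(y)\big(\mathbf 1_{y\ge0}-G(y)\big)\big]\,dy .
$$

For $y\ne x^*$, the function $s\mapsto\tilde T(s)-m(y)s$ has a unique minimizer $F^*(y)$ on $[0,1]$. It equals $0$ for $y<x^*$. For $y>x^*$, it is the solution $s>p^*$ of $\pi(s)=m(y)$, or $1$ if there is none. Thus $F^*$ is the distribution function of the unique maximizer $\mu^*$ of $W_0$. It decreases to $p^*$ as $y\downarrow x^*$.

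For compactly supported $\nu$, dominated convergence gives $W_\sigma(\nu)\to W_0(\nu)$. Hence the family $(\mu_\sigma)$ is tight, by (A.2). By Fatou's lemma, each limit point $\mu$ satisfies $W_0(\mu)\ge W_0(\nu)$ for all such $\nu$. Taking for $\nu$ the upper truncations of $\mu^*$ gives $\mu=\mu^*$. In particular, $\limsup x_0\le x^*$.

Fix $y_0>x^*$ with $F^*(y_0)<1$. For small $\sigma$, we have $c\le F(y_0)\le1-c$ and $\mu_\sigma([y_0,\infty))\ge c$. Choose $z_0\ge1$ so that $\varphi$ decreases on $[z_0-1,\infty)$. For $t\ge0$,

$$
1-F(y_0+\sigma t)\ge c\,(1-\Phi(t))\ge c\,\varphi(t+z_0),
$$

and therefore $\pi(F(y_0+\sigma t))\le C/\varphi(t+z_0)$. Log-concavity gives $\varphi(t+q)/\varphi(t+z_0)\le\varphi(q)/\varphi(z_0)$ for $q\ge z_0$. Take $q=(y_0-x)/\sigma$, and use the exponential decay of $u_1'$. Uniformly for $x$ near $x^*$, we obtain

$$
\int_{y_0}^\infty h(y)\,(\varphi+|\varphi'|)\big(\tfrac{y-x}\sigma\big)\,dy=O(e^{-c/\sigma}). \tag{B.2}
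$$

*Step 2: the ranks occupied by the lowest atom.* Let $\bar u=Eu_1'(x_0+\sigma Z)$, and define

$$
q(y)=\frac{u_1'(y)\,\Phi_{x_0}'(y)}{\bar u\,F'(y)} .
$$

Because $X_1\ge x_0$, the ratio $\Phi'_{x_0}/F'$ is nonincreasing. Hence $q$ decreases to zero, and $q\,dF$ is a probability measure. We use Khintchine's representation of a decreasing density as a mixture of uniform densities. Let $\zeta$ be the image under $F$ of the measure $F(y)\,(-dq(y))$. For measurable $k\ge0$, Tonelli's theorem gives

$$
\int k(F)\,q\,dF=\int\Big(\frac1s\int_0^sk\Big)\,\zeta(ds). \tag{B.3}
$$

Taking $k=1$ shows that $\zeta$ is a probability measure. Taking $k=\pi$, and using $M(x_0)=v(x_0)$ and (B.1), gives

$$
\rho\le\int\frac{\tilde T(s)}s\,\zeta(ds)=\frac{v(x_0)}{\bar u}=m(x_0)\,(1+O(\sigma)). \tag{B.4}
$$

Since $m$ is strictly increasing and $\limsup x_0\le x^*$, it follows that $x_0\to x^*$. The integral in (B.4) then tends to $\rho$. The function $\tilde T(s)/s$ is bounded away from $\rho$ outside each neighborhood of $p^*$, so $\zeta$ converges to the point mass at $p^*$.

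By (B.1), the measure $q\,dF$ is within $O(\sigma)$ of the law of $x_0+\sigma Z$ in total variation. Thus (B.3) shows that $F(x_0+\sigma Z)$ converges in law to the uniform distribution on $(0,p^*)$. By monotonicity of $F$,

$$
F(x_0+\sigma z)\to p^*\Phi(z)\qquad\text{for every }z. \tag{B.5}
$$

Any vague limit $\nu$ of the law of $(X_1-x_0)/\sigma$ on $[0,\infty)$ therefore satisfies $\int\Phi(z-t)\,\nu(dt)=p^*\Phi(z)$ for all $z$. Letting $z\to\infty$ shows that $\nu$ has mass $p^*$. The identity then forces $\nu$ to be concentrated at zero. Hence

$$
\mu_\sigma([x_0,x_0+\sigma])\to p^*,\qquad
\pi(F(x_0+\sigma z))\le C\,\Phi(z-1)^{\varepsilon-1}\ \text{ if }x_0+\sigma z\le y_0. \tag{B.6}
$$

*Step 3: this mass is a single atom.* Let $D(s)=\tilde T(s)-\rho s$. It is positive on $(0,p^*)$, and $D(0)=D(p^*)=D'(p^*)=0$. Apply dominated convergence, using (A.1), (B.2), (B.5), and (B.6). Locally uniformly in $t\ge0$, and together with the first derivative in $t$,

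$$
\frac{\Psi'(x_0+\sigma t)}{u_1'(x^*)}\longrightarrow\psi(t):=\int D'(p^*\Phi(z))\,\varphi(z-t)\,dz .
$$

We have $\psi(0)=0$. Integration by parts gives

$$
\psi(t)=-\frac1{p^*}\int D(p^*\Phi(z))\,d_z\Big[\frac{\varphi(z-t)}{\varphi(z)}\Big]<0\qquad(t>0),
$$

$$
\psi'(0)=-\frac1{p^*}\int D(p^*\Phi(z))\,g''(z)\,dz<0 .
$$

The boundary terms vanish because $D(p^*\Phi(z))$ is $O(\Phi(z)^\varepsilon)$ at $-\infty$ and $O(\varphi(z)^2)$ at $+\infty$.

The integrand defining $K$ is $O(\Phi^\varepsilon)$ at $-\infty$ and $O(1-\Phi)$ at $+\infty$. By Fubini's theorem, $K=-\int_0^\infty\psi$, so $0<K<\infty$.

Since $\Psi'(x_0)=0$, the convergence above shows that, for each fixed $R$, we have $\Psi'<0$ on $(x_0,x_0+R\sigma]$ when $\sigma$ is small. This interval then contains no support point. By weak convergence, a second atom $x_1$ exists and tends to $x^*$. Writing $d_1=x_1-x_0$, we conclude that

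$$
d_1\to0,\qquad d_1/\sigma\to\infty,\qquad p_\sigma\to p^* .
$$

*Step 4: the gap.* Let $d=d(\sigma)$ satisfy $d\to0$ and $d/\sigma\to\infty$. Put $k_d=\Phi_{x_0}-\Phi_{x_0+d}\ge0$ and $e=\pi(p_\sigma)-m(x_0)$. Then $\Psi(x_0+d)-\Psi(x_0)=J_1+J_2+J_3$, where

$$
\begin{aligned}
J_1&=\int_{x_0}^{x_0+d}\big[\pi(p_\sigma)\,Eu_1'(x+\sigma Z)-v(x)\big]\,dx,\\
J_2&=\int u_1'\,\big[\pi(p_\sigma\Phi_{x_0})-\pi(p_\sigma)\big]\,k_d\,dy,\\
J_3&=\int u_1'\,\big[\pi(F)-\pi(p_\sigma\Phi_{x_0})\big]\,k_d\,dy .
\end{aligned}
$$

By (B.1) and $m'(x^*)=\rho A$,

$$
J_1/u_1'(x^*)=(1+o(1))\,ed-(1+o(1))\,\tfrac12\rho Ad^2+o(\sigma).
$$

The substitution $y=x_0+\sigma z$ and dominated convergence give $J_2/u_1'(x^*)=-K\sigma+o(\sigma)$.

To estimate $J_3$, fix $N$ with $p^*\Phi(N)>\bar s$. The region $y\le x_0+N\sigma$ contributes $o(\sigma)$, by (B.5), (B.6), and $k_d\le\Phi_{x_0}$. On the remaining region, $F\ge p_\sigma\Phi_{x_0}\ge\bar s$, so the integrand is nonnegative. Hence $J_3\ge-o(\sigma)$.

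For $d=d_1$ we also have an upper bound. The region $y>y_0$ contributes $o(\sigma)$, by (B.2). On $(x_0+N\sigma,y_0]$, the ranks stay in a compact set on which $\pi$ is Lipschitz. With $Z'$ an independent copy of $Z$, this region contributes at most

$$
C\int(F-p_\sigma\Phi_{x_0})(1-\Phi_{x_1})\,dy
=C\sigma\int_{[x_1,\infty)}E\Big(Z-Z'-\frac{x-x_1}\sigma\Big)^+\mu_\sigma(dx).
$$

The last integrand is bounded, and it tends to zero uniformly for $x\ge x_1+\sqrt\sigma$. Moreover, $\mu_\sigma([x_1,x_1+\sqrt\sigma])\to0$, because $p_\sigma\to p^*$ and $F^*(x^*+)=p^*$. Thus $J_3=o(\sigma)$ when $d=d_1$.

Now let $d_*=\sqrt{2K\sigma/(\rho A)}$. By Lemma 3.2, $\Psi(x_0+d_*)\le\Psi(x_0)$ and $\Psi(x_0+d_1)=\Psi(x_0)$. The estimates above turn these relations into

$$
e\le(1+o(1))\,\rho Ad_*,\qquad
e=(1+o(1))\,\frac{\rho Ad_*}2\Big(\frac{d_1}{d_*}+\frac{d_*}{d_1}\Big).
$$

Since $r+1/r\ge2$, with equality only at $r=1$, we obtain $d_1\sim d_*$ and $e\sim\sqrt{2\rho AK\sigma}$.

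*Step 5: the mass of the atom.* The derivative $\pi'$ is bounded above on $(0,1-c]$. Hence, for $x_0+\sigma z\le y_0$,

$$
\pi(F(x_0+\sigma z))\le\pi(p_\sigma\Phi(z))+C\,\Phi(z-d_1/\sigma).
$$

Insert this bound into $v(x_0)=M(x_0)$. The last term contributes $O(e^{-c/\sqrt\sigma})$, because $d_1/\sigma$ is of order $\sigma^{-1/2}$ and $Z$ has exponential tails. Using (B.1), (B.2), and $E\pi(p_\sigma\Phi(Z))=\tilde T(p_\sigma)/p_\sigma$, we get

$$
m(x_0)\le\frac{\tilde T(p_\sigma)}{p_\sigma}+O(\sigma)=\rho+O\big((p_\sigma-p^*)^2+\sigma\big).
$$

By (B.4), we also have $m(x_0)\ge\rho-O(\sigma)$. Therefore

$$
e=(1+o(1))\,\pi'(p^*)(p_\sigma-p^*)+O(\sigma).
$$

Step 4 now gives the formula for $p_\sigma-p^*$. It follows in turn that $m(x_0)=\rho+O(\sigma)$, and hence $x_0=x^*+O(\sigma)$. ∎

**Proof of Theorem 4.3.** Take $\lambda$ from Lemma 3.2, and put $z(y)=\Phi^{-1}(F(y))$. The Gaussian isoperimetric function $I=\varphi\circ\Phi^{-1}$ is concave, since $I''=-1/I$. Jensen's inequality gives

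$$
\sigma F'=\int I(\Phi_x)\,\mu(dx)\le I(F),
$$

so $0<z'\le1/\sigma$. Also, $h=u_1'\,e^{\ell\circ z}$ and $a_0\le v'/v\le b_0$.

(1) We have $(\ln h)'\le-a_1+L^+/\sigma$, where $L^+=\max(L,0)$. Hence $M(x)\,e^{(a_1-L^+/\sigma)x}$ is nonincreasing. Because $a\sigma>L^+$, the ratio $M/v$ is strictly decreasing. Thus $\Psi'$ has at most one zero, and $X_1$ is constant.

(2) Choose $\theta$ with $\max(\theta^+,0)<\theta<a\sigma$. For $y\ge0$, the bound $z(y)\le z(0)+y/\sigma$ gives $h(y)\le Ce^{(\theta/\sigma-a_1)y}$. For $x\ge0$, it follows that

$$
M(x)\le M(0)+Ce^{(\theta/\sigma-a_1)x},\qquad v(x)\ge v(0)\,e^{a_0x}.
$$

So $\Psi'<0$ for large $x$, and the support is bounded above. By Theorem 3.3(a), it is finite.

(3) Suppose that $X_1\le\bar x$, so that $z(y)\ge(y-\bar x)/\sigma$. Choose $\theta\in(b\sigma,\theta^-)$. For large $y$, we have $h(y)\ge ce^{(\theta/\sigma-b_1)y}$. For large $x$, it follows that

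$$
M(x)\ge ce^{(\theta/\sigma-b_1)x},\qquad v(x)\le v(0)\,e^{b_0x}.
$$

Then $\Psi(x)\to\infty$ as $x\to\infty$, which contradicts Lemma 3.2. ∎

**Proof of Corollary 5.1.** The function $T_f$ is regular inverse S-shaped, with the same $p^*$. The nudge multiplies $K$ and $\pi'(p^*)$ by $1-f$, and it replaces $\rho$ by $(1-f)r_f$. With CARA utilities, $A$ is unchanged, and side payments affect neither prizes nor probabilities. The result follows from Theorem 4.2. ∎
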